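\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\qs}{q^{\star}_{\alpha}}
\newcommand{\ls}{l^{\star}_{\alpha}}
\newcommand{\pis}{\pi^{\star}_{\alpha}}
\newcommand{\qh}{\hat q_{\alpha}}
\newcommand{\pih}{\hat\pi_{\alpha}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Analysis of Offline Minimax Soft-Q-learning Under Partial Coverage}
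\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline RL algorithm cannot gather the data it lacks, so guarantees that ask the data to cover only one policy are especially useful. Uehara, Kallus, Lee, and Sun proved such a guarantee for minimax soft-Q-learning: if the soft Q-function and one Lagrange multiplier are realizable, the regret against the soft optimal policy is $O(n^{-1/4})$. We give a shorter proof for the same algorithm and the same coverage coefficient. It rests on the fact that a log-mean-exp lies between the mean and the maximum. The lower bound controls the estimation error. The upper bound controls the likelihood ratio of a trajectory, which gives the regret without a performance difference lemma or the Euclidean Lipschitz bound for the softmax. The proof also removes one assumption and reduces a factor $|\Acal|$ to $\sqrt{|\Acal|}$.
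\end{abstract}

\section{Introduction}\label{sec:intro}

Offline Reinforcement Learning (RL) is the problem of choosing a policy from a fixed set of transitions. Its guarantees depend on which policies the data cover and on which functions the learner can represent. Classical analyses ask for coverage of every policy and for a function class closed under the Bellman operator; see \citet{jiang2025offline} for a survey.

\citet{uehara2023offline} weakened both requirements with an algorithm called MSQP. At a temperature $\alpha>0$, it estimates the soft Q-function $\qs$ from a penalized minimax objective and returns the corresponding softmax policy $\pih$. Their main theorem says that $\pih$ competes with the soft optimal policy $\pis$ at rate $n^{-1/4}$. Only $\qs$ and a multiplier $\ls$ must be realizable, and only $\pis$ must be covered.

We reprove this theorem from one elementary observation. Let $\Omega q$ be the soft state value associated with a function $q$. Then $\Omega q-\Omega\qs$ is a log-mean-exp of $q-\qs$ under $\pis$, and so
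\begin{align}\label{eq:sandwich}
\EE_{a\sim\pis(\cdot\mid s)}[(q-\qs)(s,a)]
\;\le\;(\Omega q-\Omega\qs)(s)
\;\le\max_{a:\pi_b(a\mid s)>0}|(q-\qs)(s,a)|,
\end{align}
where $\pi_b$ is the behavior policy. The left inequality makes the minimax objective reject any $q$ that is far from $\qs$. The right inequality says that when $q$ is close to $\qs$ along a trajectory of $\pis$, the softmax policy of $q$ gives that trajectory almost as much probability. Since rewards are nonnegative, this already bounds the regret.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. The middle two rows shorten the original argument. The first and last rows replace it.}\label{tab:summary}
\medskip
\small
\begin{tabular}{L{0.17\textwidth}L{0.42\textwidth}L{0.30\textwidth}}
\toprule
Step & \citet{uehara2023offline} & This paper\\
\midrule
$\ls\ge0$ & Trajectory formula for $\qs$ and an assumed lower bound on $R_{\min}$ & Follows from $r\ge 0$\\[4pt]
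Identification & Adjoint lemma in two $L^2$-spaces, gradient inequality, saddle point & Definition of $\ls$, left half of \eqref{eq:sandwich}\\[4pt]
Sampling error & Five-term decomposition, log-sum-exp lemma, Hoeffding & Hoeffding for one loss difference\\[4pt]
Regret & Performance difference lemma, passage from $\ell_1$ to $\ell_2$, Lipschitz bound of \citet{gao2017properties} & Right half of \eqref{eq:sandwich} and $1-x\le-\ln x$ for a likelihood ratio\\
\bottomrule
\end{tabular}
\end{table}

We make two contributions, and Table~\ref{tab:summary} compares the proofs step by step.
\begin{enumerate}
\item We give a self-contained proof of the main theorem of \citet{uehara2023offline}, stated here as Theorem~\ref{thm:main}. The proof takes about a page (Appendices~\ref{app:l2} and~\ref{app:main}). Their PAC guarantee against the optimal policy follows from it.
\item The statement we obtain is slightly stronger. It does not need their assumption $\alpha\ln\|\pis/\pi_b\|_\infty\le R_{\min}$, its constants are explicit, and it has a factor $\sqrt{|\Acal|}$ where their proof has $|\Acal|$.
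\end{enumerate}

\subsection{Related Works}\label{subsec:related}

\paragraph{Lagrangian estimators.}
\citet{zhan2022offline} obtained $L^2$-rates for density ratios from a regularized Lagrangian, and \citet{huang2022beyond} did so for the Q-function of a fixed policy. \citet{uehara2023offline} extended the approach to the nonlinear soft Bellman equation. The estimator, the multiplier $\ls$, and the quadratic growth inequality in Lemma~\ref{lem:growth} are theirs, as is the passage from Theorem~\ref{thm:main} to Theorem~\ref{thm:pac}. We prove everything that we use from their paper.

\paragraph{Soft Q-learning under partial coverage.}
\citet{liu2026complexity} obtain an $\epsilon^{-2}$ sample complexity from a decision-estimation coefficient and a second-order performance difference lemma. That rate is faster, but it concerns a different algorithm and the regularized return in finite-horizon MDPs, so it does not give the theorem considered here. In work on reward transfer, \citet{hao2026reward} convert soft Q-error into regularized regret using smoothness of the softmax and a lower bound on the optimal action probabilities. The original proof is the only earlier proof of the MSQP guarantee that we know of.

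\paragraph{Likelihood-ratio bounds on the return.}
Bounding the return from below by a reward-weighted log-likelihood ratio is the basis of EM-type policy search \citep{dayan1997using,kober2008policy}. We use the form based on $x\ge1+\ln x$, as in \citet[Section 4]{leroux2016efficient}. There the reference policy is a previous iterate, whereas here it is the unknown comparator $\pis$. The inequalities \eqref{eq:sandwich} are standard, and the resulting pointwise bound on a ratio of softmax distributions is the calculation behind the exponential mechanism \citep{mcsherry2007mechanism}. Our contribution is to observe that these facts suffice for MSQP.

\section{Preliminaries}\label{sec:prelim}

We work in a discounted MDP with a measurable state space $\Scal$, a finite action space $\Acal$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu_0$. Rewards are drawn from $P_r(\cdot\mid s,a)$ and lie in $[R_{\min},R_{\max}]$, where $R_{\min}\ge0$. We write $\EE_\pi$ for the expectation over trajectories of a policy $\pi$ started from $\mu_0$. The value of $\pi$ is $J(\pi)=\sum_{t\ge0}\gamma^t\EE_\pi[r_t]$, and $\pi^\star$ is a maximizer of $J$. The occupancy distribution $d_{\pi,\mu}$ is $(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$ when $s_0\sim\mu$ and actions follow $\pi$.

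The data are $n$ independent copies of $(s,a,r,s')$, where $s\sim P_b$, $a\sim\pi_b(\cdot\mid s)$, $r\sim P_r(\cdot\mid s,a)$, and $s'\sim P(\cdot\mid s,a)$. The behavior policy $\pi_b$ is known. We write $\EE$ for the expectation over one such tuple and $\EE_n$ for the empirical average.

\paragraph{Notation.}
A state-action distribution and its state marginal share a symbol, so $P_b$ also denotes the law of $(s,a)$. For a function $f$ on $\Scal\times\Acal$, let $\|f\|_2^2=\EE[f(s,a)^2]$ and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. Inside $\EE$, a function on $\Scal\times\Acal$ written without arguments is evaluated at $(s,a)$. All functions are measurable. We take $0/0=0$ and $x/0=\infty$ for $x>0$.

\section{Algorithm}\label{sec:alg}

In this section, we recall MSQP. Fix $\alpha>0$. For a bounded function $q$ on $\Scal\times\Acal$, define its soft value and its softmax policy by
\begin{align}\label{eq:softmax}
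\Omega q(s)=\alpha\ln\sum_a\pi_b(a\mid s)e^{q(s,a)/\alpha},\qquad
\pi_q(a\mid s)=\pi_b(a\mid s)e^{\{q(s,a)-\Omega q(s)\}/\alpha}.
\end{align}
Every $\pi_q$ has the same support as $\pi_b$, and $\Omega q(s)$ lies between $\min_aq(s,a)$ and $\max_aq(s,a)$. The soft Q-function is the unique bounded solution of
\begin{align}\label{eq:bellman}
\qs(s,a)=\EE_{r\sim P_r(\cdot\mid s,a),\,s'\sim P(\cdot\mid s,a)}[r+\gamma\,\Omega\qs(s')]\qquad\text{for all }(s,a),
\end{align}
and the soft optimal policy is $\pis=\pi_{\qs}$. As usual, the right side of \eqref{eq:bellman} defines a $\gamma$-contraction in the supremum norm, and $\qs$ is the limit of its iterates from $0$. Each iterate is nonnegative because $r\ge0$. Hence $\qs\ge0$.

Given finite function classes $\Qcal$ and $\Lcal$, MSQP uses the per-sample loss
\begin{align*}
F(q,l)=q(s,a)^2/2+l(s,a)\{r+\gamma\,\Omega q(s')-q(s,a)\}
\end{align*}
and returns
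\begin{align}\label{eq:msqp}
\qh\in\operatorname*{arg\,min}_{q\in\Qcal}\,\max_{l\in\Lcal}\,\EE_n[F(q,l)],\qquad \pih=\pi_{\qh}.
\end{align}

\section{\texorpdfstring{$L^2$}{L2}-convergence Rate for Soft Q-functions}\label{sec:l2}

We first show that the expected loss separates $\qs$ from other functions, and then pass to finite samples. Throughout, we write
\begin{align*}
\Delta_q=q-\qs,\qquad m_q(s)=\max_{a:\pi_b(a\mid s)>0}|\Delta_q(s,a)|.
\end{align*}

\subsection{Identification}\label{subsec:ident}

We begin with \eqref{eq:sandwich}, which is used both here and in Section~\ref{sec:guarantee}.

\begin{lemma}\label{lem:sandwich}
For every bounded $q$ and every $s$, we have $\Delta_q(s,\pis)\le(\Omega q-\Omega\qs)(s)\le m_q(s)$.
\end{lemma}

The Lagrange multiplier is a density with respect to $P_b$. It exists under the following assumption, which does not involve $\mu_0$.

\begin{assum}\label{assum:cover}
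$\|d_{\pis,P_b}/P_b\|_\infty<\infty$.
\end{assum}

Let $\{P^\star_\alpha\}^\top$ move a measure on $\Scal\times\Acal$ one step forward, by drawing $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pis(\cdot\mid s')$. The multiplier of \citet{uehara2023offline} is
\begin{align*}
\ls=\frac{\mathrm d\nu}{\mathrm dP_b},\qquad
\nu=(I-\gamma\{P^\star_\alpha\}^\top)^{-1}(\qs P_b)=\sum_{t\ge0}\gamma^t(\{P^\star_\alpha\}^\top)^t(\qs P_b).
\end{align*}
The measure $\nu$ is finite and nonnegative. Since $\pi_b$ and $\pis$ have the same support, $\nu\ll d_{\pis,P_b}\ll P_b$. Thus $\ls$ exists and $\ls\ge0$. Its defining equation $\nu-\gamma\{P^\star_\alpha\}^\top\nu=\qs P_b$, integrated against any bounded $f$, reads
\begin{align}\label{eq:flow}
\EE\big[\ls\{f-\gamma f(s',\pis)\}\big]=\EE[\qs f].
\end{align}
Together with the left half of Lemma~\ref{lem:sandwich}, this identifies $\qs$.

\begin{lemma}\label{lem:growth}
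Under Assumption~\ref{assum:cover}, $\EE[F(q,\ls)-F(\qs,l)]\ge\|\Delta_q\|_2^2/2$ for all bounded $q$ and $l$.
\end{lemma}

\subsection{Rate for the Estimator}\label{subsec:rate}

For the finite-sample bound, both functions must be realizable.

\begin{assum}[Realizability of $\qs$]\label{assum:q}
$\qs\in\Qcal$, and $\|q\|_\infty\le B_\Qcal$ for all $q\in\Qcal$.
\end{assum}

\begin{assum}[Realizability of $\ls$]\label{assum:l}
$\ls\in\Lcal$, and $\|l\|_\infty\le B_\Lcal$ for all $l\in\Lcal$.
\end{assum}

Under these assumptions $|F(q,l)|\le M$ on $\Qcal\times\Lcal$, where
\begin{align*}
M=B_\Qcal^2/2+B_\Lcal(R_{\max}+2B_\Qcal).
\end{align*}

\begin{theorem}[$L^2$-convergence of $\qh$]\label{thm:l2}
Let $\delta\in(0,1)$. Under Assumptions~\ref{assum:cover}--\ref{assum:l}, with probability at least $1-\delta$,
\begin{align*}
\|\qh-\qs\|_2^2\le6M\sqrt{\ln(|\Qcal||\Lcal|/\delta)/n}.
\end{align*}
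\end{theorem}

The proof applies Hoeffding's inequality to the loss difference in Lemma~\ref{lem:growth}.

\section{Finite Sample Guarantee of MSQP}\label{sec:guarantee}

In this section, we compare $\pih$ first with $\pis$ and then with $\pi^\star$. Coverage is measured by the coefficient of \citet{uehara2023offline}, which can be finite even when $P_b$ does not cover $\mu_0$.

\begin{definition}[Concentrability coefficient]\label{def:C}
Let $\pi_b^\diamond(\cdot\mid s)$ be uniform on the support of $\pi_b(\cdot\mid s)$, and set
\begin{align*}
C=C_{\Qcal,d_{\pis,\mu_0}}=\max_{q\in\Qcal}
\frac{\EE_{s\sim d_{\pis,\mu_0},\,a\sim\pi_b^\diamond(\cdot\mid s)}[\Delta_q(s,a)^2]}{\|\Delta_q\|_2^2}.
\end{align*}
\end{definition}

\begin{theorem}[Regret against $\pis$]\label{thm:main}
Fix $\alpha>0$ and $\delta\in(0,1)$. Under Assumptions~\ref{assum:cover}--\ref{assum:l}, if $C<\infty$, then with probability at least $1-\delta$,
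\begin{align*}
J(\pis)-J(\pih)\le\frac{K}{\alpha\,n^{1/4}},\qquad
K=\frac{5R_{\max}\sqrt{|\Acal|\,C\,M}}{(1-\gamma)^2}\,\{\ln(|\Qcal||\Lcal|/\delta)\}^{1/4}.
\end{align*}
\end{theorem}

To prove this, we write both returns as expectations over trajectories of $\pis$ and bound the likelihood ratio by the right half of Lemma~\ref{lem:sandwich}. Only trajectories of $\pis$ appear, which explains why no other policy needs to be covered.

The constant $K$ is at most a polynomial in $|\Acal|$, $B_\Qcal$, $B_\Lcal$, $C$, $\ln(|\Qcal||\Lcal|/\delta)$, $(1-\gamma)^{-1}$, and $R_{\max}$. Theorem~\ref{thm:main} therefore contains the main result of \citet[Section 5]{uehara2023offline}.\footnote{Their statement leaves the polynomial unspecified. Their proof displays one factor of $(1-\gamma)^{-1}$, but the performance difference lemma that it invokes gives $(1-\gamma)^{-2}$, as here.} Their PAC guarantee follows by adding the bias due to regularization.

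\begin{theorem}[PAC guarantee against $\pi^\star$]\label{thm:pac}
Let $c,\epsilon>0$. Suppose that the hypotheses of Theorem~\ref{thm:main} hold for $\alpha=cn^{-1/8}$ and that $\|\pi^\star/\pi_b\|_\infty\le C_0$. If
\begin{align*}
n\ge\epsilon^{-8}\left(\frac Kc+\frac{c\ln C_0}{1-\gamma}\right)^8,
\end{align*}
then $J(\pi^\star)-J(\pih)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The original statement of Theorem~\ref{thm:main} fixes $\alpha$ and does not display it in the bound, although its proof has the same factor $1/\alpha$ as ours. The next proposition shows that the constants in that statement must depend on $\alpha$. It is not used in the proofs above.

\begin{proposition}[No bound is uniform in $\alpha$]\label{prop:alpha}
For every $n$ there are $\alpha>0$ and an instance with
\begin{align*}
|\Acal|=|\Qcal|=2,\quad|\Lcal|=1,\quad\gamma=\tfrac12,\quad R_{\max}=3,\quad B_\Qcal=B_\Lcal=4,\quad C\le2,
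\end{align*}
which satisfies Assumptions~\ref{assum:cover}--\ref{assum:l} and $\alpha\ln\|\pis/\pi_b\|_\infty\le R_{\min}$, and in which $J(\pis)-J(\pih)\ge1$ with probability at least $1/4$.
\end{proposition}

\section{Conclusions}

We derived the guarantee for MSQP from the two sides of one inequality. Comparing a log-mean-exp with the mean gives the $L^2$-rate, and comparing it with the maximum gives the regret. The argument needs neither the value function of the learned policy nor any relation between the temperature and the smallest reward.

\appendix

\section{Proofs for Section~\ref{sec:l2}}\label{app:l2}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

By \eqref{eq:softmax},
\begin{align*}
(\Omega q-\Omega\qs)(s)=\alpha\ln\sum_a\pis(a\mid s)\,e^{\Delta_q(s,a)/\alpha}.
\end{align*}
The right side is at least $\Delta_q(s,\pis)$ by Jensen's inequality. It is at most $m_q(s)$ because $\pis$ has the same support as $\pi_b$. \qed

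\subsection{Proof of Lemma~\ref{lem:growth}}

By \eqref{eq:bellman}, $\EE[F(\qs,l)]$ does not depend on $l$, so we may take $l=\ls$. Then
\begin{align*}
\EE[F(q,\ls)-F(\qs,\ls)]
&=\tfrac12\|\Delta_q\|_2^2+\EE\big[\qs\Delta_q-\ls\{\Delta_q-\gamma(\Omega q-\Omega\qs)(s')\}\big]\\
&\ge\tfrac12\|\Delta_q\|_2^2+\EE\big[\qs\Delta_q-\ls\{\Delta_q-\gamma\Delta_q(s',\pis)\}\big],
\end{align*}
by Lemma~\ref{lem:sandwich} and $\ls\ge0$. The last expectation is zero by \eqref{eq:flow}. \qed

\subsection{Proof of Theorem~\ref{thm:l2}}

Hoeffding's inequality \citep{hoeffding1963probability} says that if $Z$ takes values in an interval of length $b$, then $\EE Z-\EE_nZ>t$ has probability at most $e^{-2nt^2/b^2}$ for each $t>0$. Apply it to $Z_{q,l}=F(q,\ls)-F(\qs,l)\in[-2M,2M]$. By Lemma~\ref{lem:growth} and a union bound, with probability at least $1-\delta$,
\begin{align*}
\tfrac12\|\Delta_q\|_2^2\le\EE Z_{q,l}\le\EE_nZ_{q,l}+3M\sqrt{\ln(|\Qcal||\Lcal|/\delta)/n}
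\qquad\text{for all }(q,l)\in\Qcal\times\Lcal.
\end{align*}
By \eqref{eq:msqp} and realizability,
\begin{align*}
\EE_n[F(\qh,\ls)]\le\max_{l\in\Lcal}\EE_n[F(\qh,l)]\le\max_{l\in\Lcal}\EE_n[F(\qs,l)].
\end{align*}
So $\EE_nZ_{\qh,l}\le0$ for some $l\in\Lcal$, and the pair $(\qh,l)$ gives the claim. \qed

\section{Proofs for Section~\ref{sec:guarantee}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $q\in\Qcal$ and let $W_t=\prod_{k=0}^t\pi_q(a_k\mid s_k)/\pis(a_k\mid s_k)$. The two policies have the same support, so $W_t$ is the likelihood ratio of the trajectory up to time $t$, and $\EE_{\pi_q}[r_t]=\EE_{\pis}[W_tr_t]$. By \eqref{eq:softmax} and Lemma~\ref{lem:sandwich}, almost surely under $\pis$,
\begin{align*}
1-W_t\le-\ln W_t=\frac1\alpha\sum_{k=0}^t\big\{(\Omega q-\Omega\qs)(s_k)-\Delta_q(s_k,a_k)\big\}\le\frac2\alpha\sum_{k=0}^tm_q(s_k).
\end{align*}
Since $0\le r_t\le R_{\max}$ and $\sum_{t\ge k}\gamma^t=\gamma^k/(1-\gamma)$, it follows that
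\begin{align*}
J(\pis)-J(\pi_q)=\sum_{t\ge0}\gamma^t\,\EE_{\pis}[(1-W_t)r_t]
\le\frac{2R_{\max}}{\alpha(1-\gamma)^2}\,\EE_{s\sim d_{\pis,\mu_0}}[m_q(s)].
\end{align*}
Now $m_q(s)^2\le|\Acal|\,\EE_{a\sim\pi_b^\diamond(\cdot\mid s)}[\Delta_q(s,a)^2]$, so Jensen's inequality and Definition~\ref{def:C} give
\begin{align*}
\EE_{s\sim d_{\pis,\mu_0}}[m_q(s)]\le\sqrt{|\Acal|\,C}\,\|\Delta_q\|_2.
\end{align*}
These bounds hold for every $q\in\Qcal$. Take $q=\qh$, apply Theorem~\ref{thm:l2}, and use $2\sqrt6<5$. \qed

\subsection{Proof of Theorem~\ref{thm:pac}}

For a policy $\pi$ supported within the support of $\pi_b$, and for $\pi'\in\{\pi_b,\pis\}$, define the discounted KL divergence
\begin{align*}
D(\pi,\pi')=\sum_{t\ge0}\gamma^t\,\EE_\pi\left[\ln\frac{\pi(a_t\mid s_t)}{\pi'(a_t\mid s_t)}\right]\ge0.
\end{align*}
We first recall why $\pis$ maximizes the regularized return. By \eqref{eq:softmax} and \eqref{eq:bellman},
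\begin{align*}
\EE_\pi\left[r_t-\alpha\ln\frac{\pis(a_t\mid s_t)}{\pi_b(a_t\mid s_t)}\right]=\EE_\pi[\Omega\qs(s_t)-\gamma\,\Omega\qs(s_{t+1})].
\end{align*}
The discounted sum over $t$ telescopes, which gives
\begin{align*}
J(\pi)-\alpha D(\pi,\pi_b)=\EE_{s\sim\mu_0}[\Omega\qs(s)]-\alpha D(\pi,\pis).
\end{align*}
The right side is largest at $\pi=\pis$. Therefore
\begin{align*}
J(\pi^\star)-J(\pis)\le\alpha D(\pi^\star,\pi_b)-\alpha D(\pis,\pi_b)\le\frac{\alpha\ln C_0}{1-\gamma}.
\end{align*}
Adding Theorem~\ref{thm:main} with $\alpha=cn^{-1/8}$ shows that, with probability at least $1-\delta$, we have $J(\pi^\star)-J(\pih)\le n^{-1/8}\{K/c+c\ln C_0/(1-\gamma)\}\le\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:alpha}}

\paragraph{First step: the instance.}
Let $\Scal=\{u,v,-1,+1\}$, $\Acal=\{1,2\}$, and $\gamma=1/2$. The initial state is $u$, the data states are uniform on $\{\pm1\}$, and $\pi_b$ is uniform. The pair $(u,2)$ leads to $v$, and every other pair leads to a uniform element of $\{\pm1\}$. Put $\eta=1/n$ and $\omega=\alpha\ln\{(e^{4/\alpha}+e^{2/\alpha})/2\}\in[2,4]$. The following table lists, for the two actions, the deterministic rewards, the resulting solution of \eqref{eq:bellman}, and a second function $q$.
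\begin{center}
\begin{tabular}{cccc}
\toprule
$s$ & $r(s,\cdot)$ & $\qs(s,\cdot)$ & $q(s,\cdot)$\\
\midrule
$\pm1$ & $(1,\,1)$ & $(2,\,2)$ & $(2+\eta s,\,2+\eta s)$\\
$v$ & $(3,\,1)$ & $(4,\,2)$ & $(2,\,4)$\\
$u$ & $(2+\eta,\,3-\omega/2)$ & $(3+\eta,\,3)$ & $(3,\,3+\eta)$\\
\bottomrule
\end{tabular}
\end{center}
All rewards lie in $[1,3]$. We have $d_{\pis,P_b}=P_b$, and $\ls$ equals $4$ at the states $\pm1$ (we set it to $0$ elsewhere). So Assumptions~\ref{assum:cover}--\ref{assum:l} hold with $\Qcal=\{\qs,q\}$, $\Lcal=\{\ls\}$, and $B_\Qcal=B_\Lcal=4$.

\paragraph{Second step: MSQP selects $q$ with probability at least $1/4$.}
On each sample, $F(q,\ls)-F(\qs,\ls)=\eta^2/2+2\eta(s'-s)$. The quantity $\sum_{i=1}^n(s_i'-s_i)$ is a sum of $2n$ independent uniform signs. It is even, symmetric, and zero with probability at most $1/2$, so it is at most $-2$ with probability at least $1/4$. On that event the empirical loss difference is at most $\eta^2/2-4\eta^2<0$, and $\qh=q$.

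\paragraph{Third step: small temperature.}
Let $\alpha\to0$ with $n$ fixed. Then $\omega\to4$, and at $u$ and $v$ the policy $\pis$ concentrates on action $1$ while $\pi_q$ concentrates on action $2$. Hence $J(\pis)\to3+\eta$ and $J(\pi_q)\to2$. Moreover $C\le1+4\pis(2\mid u)/\eta^2\to1$ and $\alpha\ln\|\pis/\pi_b\|_\infty\le\alpha\ln2\to0$, while $R_{\min}=1$. Every sufficiently small $\alpha$ therefore has the stated properties. \qed

\end{document}
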